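# A Strongly Complete Lazy Narrowing Calculus with Eager Binding for Arbitrary Algebraic Constructors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arenas-Sánchez and Rodríguez-Artalejo proved lazy narrowing complete for non-deterministic functional logic programs whose data constructors obey regular, non-collapsing equations. Their calculus guesses the values of variables constructor by constructor, and they conjectured that a variant which binds variables directly is also complete. We refute the conjecture using the axioms for finite sets. We then give a calculus that is sound and complete for *every* set of constructor axioms, whichever active statement is selected at each step. It binds logic variables eagerly: a selected equation between such a variable and an evaluated term that passes the occurs check has exactly one successor. For well-typed goals and well-typed strongly regular programs, the computed answers are well-typed.

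## 1 Introduction

Lazy functional logic languages compute with data that are only partly evaluated. The logic ACRWL [1] extends the rewriting logic CRWL [5] by a set $\mathcal C$ of equational axioms for the constructors, so that programs can match against sets and multisets. Its main operational result [1, Theorem 7.10] is the completeness of a lazy narrowing calculus, LNCEC. That result has two limitations.

Firstly, $\mathcal C$ must be *strongly regular*: the two sides of an axiom must have the same variables, and neither may be a variable. This excludes laws such as

$$xs\cup\{\,\}\approx xs,\qquad xs\cup xs\approx xs,\qquad x\cdot 0\approx 0 .$$

Secondly, LNCEC does not bind a variable to a compound term in one step. Given $x==t$, where $t$ is a multiset of two or more constants, it rebuilds the permutations of $t$ one constructor at a time, in an infinite search tree. Yet the single answer $x=t$ suffices. Appendix A of [1] proposes a calculus with direct binding and leaves its completeness as Conjecture A.2. The obstacle is that binding $x$ copies a proof of $x==t$ to every occurrence of $x$, so the size of proofs ceases to be a termination measure.

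We show that the conjecture is false (Theorem 3.1), because it allows the shared result of an unevaluated call to be bound to the pattern of one of its consumers. We then define a calculus LNCEB which binds logic variables eagerly but never binds such a result to a pattern. Our main result (Theorem 5.4) is that LNCEB is complete for arbitrary $\mathcal C$ and every selection rule. The typing guarantee of [1] is retained under its original hypotheses.

Eager variable elimination has been studied in neighbouring settings. Gallier and Snyder [3] raised the question for general $E$-unification. Morawska [9] gave an $E$-unification procedure with eager elimination that is complete for any theory and independent of the selection rule. This is the closest precedent for our theorem, and we do not claim to improve on her rules for pure unification. In equational logic, however, every step can be reversed. In ACRWL steps on partial data cannot, and Theorem 3.1 shows that unrestricted eager binding then loses solutions. Middeldorp, Okui and Ida [8] studied strong completeness and eager elimination for lazy narrowing with ordinary rewrite systems. The calculi of [5, 7] handle sharing and non-determinism, but only with free constructors. We take admissible goals and the linearization of axioms from [1, 5], mutation from [6], and flattening from [4].

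Section 2 recalls the logic and Section 3 gives the counterexample. Section 4 defines LNCEB, and Section 5 establishes soundness and completeness. Section 6 concludes. The termination argument behind completeness occupies Appendices A and B.

## 2 Terms, Programs and Rewriting

Expressions are built from variables, constructors, defined function symbols and the undefined constant $\bot$. *Data terms* contain no defined symbols, and *total* ones contain no $\bot$.

A *program* consists of axioms and defining rules. The axioms $l\approx r$ in $\mathcal C$ relate total data terms and are always read in both directions. We call $\mathcal C$ *regular* if the two sides of each axiom have the same variables, and *collapsing* if some side is a variable. A defining rule has the form

$$f(\bar l)\to r\Leftarrow a_1==b_1,\dots,a_m==b_m,$$

where $\bar l$ is a linear tuple of data terms and $\bot$ does not occur. Extra variables are allowed anywhere.

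The rewriting calculus BRC [1, Definition 4.1] is defined for every program. Its relation $\to$ is reflexive, transitive and compatible with all symbols, and it contains:

- $e\to\bot$;
- the instances of defining rules by partial data terms, when their conditions are derivable;
- the *safe* instances $l\sigma\to r\sigma$ of axioms, meaning that $x\sigma$ is total whenever $x$ is repeated in $l$.

A statement $e==e'$ is derivable if $e\to t$ and $e'\to t$ for a total data term $t$. An *initial goal* $G$ is a conjunction of such statements without $\bot$. A *solution* of $G$ is a total data substitution $\sigma$ such that $G\sigma$ is derivable. For strongly regular $\mathcal C$ this is the notion used in [1], by its Theorem 4.3.

We add one new constant for each variable and call these constants *parameters*. They count as constructors, but do not occur in programs or initial goals. Replacing variables by parameters, or conversely, preserves BRC proofs. A *value* is a variable-free data term, possibly containing $\bot$ and parameters.

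We use three relations on values.

- $u\ge v$ means that $v$ arises from $u$ by replacing subterms by $\bot$.
- $\sqsupseteq$ is the preorder generated by $\ge$ and by safe instances of axioms applied at any position.
- A *step* $u\Rightarrow v$ replaces a subterm $l\sigma$ by $r\sigma$, where $l\approx r$ is an axiom and $\sigma$ is total on the variables that do not occur exactly once in $l$.

To *linearize* $l\approx r$, replace every repeated occurrence of a variable $x$ in $l$ by a new variable $x'$, and add the condition $x==x'$. This gives a rule $l'\to r\Leftarrow K$. Let $\mathcal C_\to$ be the set of these rules, and let $=_{\mathcal C}$ be equality modulo $\mathcal C$.

**Lemma 2.1 (Approximation).**

(a) $u\sqsupseteq v$ iff $u\Rightarrow^* v'\ge v$ for some $v'$.

(b) A step with total source has total target, and its reverse is a step. On total values, $\sqsupseteq$ coincides with $=_{\mathcal C}$.

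(c) If $u\sqsupseteq v$ and $v$ is total, then $v\sqsupseteq u$. If moreover $\mathcal C$ is regular, then $u$ is total.

(d) Let $l'\to r\Leftarrow K$ be in $\mathcal C_\to$. If for each $x==x'$ in $K$ the values $x\rho$ and $x'\rho$ are $\sqsupseteq$ a common total value, then $l'\rho\sqsupseteq r\rho$.

*Proof.* (a) Suppose $u'\ge u$, and that a safe instance $l\sigma\to r\sigma$ rewrites $u$ to $v$. Total values are $\ge$-maximal, so the corresponding subterm of $u'$ is $l\sigma'$ with $\sigma'\ge\sigma$. We can choose $\sigma'$ total outside $l$. Then $u'\Rightarrow v'\ge v$ for some $v'$, and induction gives the direct implication. The converse is immediate.

(b) If the source is total, then $\sigma$ is total on both sides of the axiom. The last claim follows from (a).

(c) Choose a total $u'\ge u$. By (b), $v\sqsupseteq u'\ge u$. A step with a regular axiom cannot remove all occurrences of $\bot$, which gives the second claim.

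(d) By (c), the values of all copies of a repeated variable are equivalent under $\sqsupseteq$ to one total value. Replacing them by it gives a safe instance. ∎

## 3 A Counterexample to the Conjecture

Let $\mathrm{LNC}_A$ be the calculus of [1, Appendix A]. The conjecture says that, for strongly regular $\mathcal C$, it computes an answer subsuming any given solution modulo $\mathcal C$. Take the usual set axioms

$$\{x,y\mid zs\}\approx\{y,x\mid zs\},\qquad \{x,x\mid zs\}\approx\{x\mid zs\}.$$

There is a superficial problem with $x==\{0\mid x\}$, to which $\mathrm{LNC}_A$ can only apply a cyclic binding. The next failure has nothing to do with the occurs check.

**Theorem 3.1 (Incompleteness of $\mathrm{LNC}_A$).** There are a well-typed strongly regular program, whose only axioms are the set axioms, and a derivable variable-free goal which $\mathrm{LNC}_A$ cannot bring to solved form.

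*Proof.* Let $\langle\cdot,\cdot\rangle$ be a free pair constructor. Put $p=\langle\{a,b\},\{c\}\rangle$ and $q=\langle\{a'\},\{b',c'\}\rangle$, where the six letters are variables. The rules are

$$om\to om,\qquad two\to\langle\{om\},\{om\}\rangle,\qquad left(p)\to True,\qquad right(q)\to True,$$

$$both(x)\to True\Leftarrow left(x)==True,\ right(x)==True .$$

Let $u=\langle\{\bot\},\{\bot\}\rangle$. The instance $\{\bot\}\to\{\bot,\bot\}$ is safe, so $u$ reduces to an instance of $p$ and to an instance of $q$. Since $two\to u$, the goal $both(two)==True$ is derivable.

The first step of $\mathrm{LNC}_A$ produces $two\to x$ and the two conditions. Narrowing the conditions produces $x\to p$ and $x\to q$, and trivial equations $True==True$. Throughout, $x$ is not demanded in the sense of [1] and occurs elsewhere in the goal, so no rule applies to $two\to x$. The only rule for $x\to p$ or $x\to q$ is Output binding, which substitutes the pattern for $x$. A successful derivation must use it, and by symmetry we may assume that it substitutes $p$.

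The resulting goal contains $two\to p$, together with $p\to q$ or $right(p)==True$. Any solution $\sigma$ therefore satisfies $u\sqsupseteq p\sigma\sqsupseteq q'$ for some instance $q'$ of $q$.

Steps starting from $\{\bot\}$ produce only terms $\{\bot,\dots,\bot\}$, so $a\sigma=b\sigma=\bot$ by Lemma 2.1(a). Two copies of $\bot$ can never be merged, since merging requires a total element. Hence $\{\bot,\bot\}\not\sqsupseteq\{v\}$ for every $v$, and the goal has no solution. By the soundness of the rules of $\mathrm{LNC}_A$, no solved goal can be reached from it. ∎

## 4 A Lazy Narrowing Calculus with Eager Binding

### 4.1 Admissible Goals

A *goal* is a finite multiset of statements of three kinds:

- *joinability statements* $s==t$, regarded as symmetric;
- *matching statements* $s\to t$;
- *suspensions* $f(\bar s)\to y$.

Here $s,t,\bar s$ are total data terms and $y$ is a variable.

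Initial goals and defining rules are *flattened*. Working from the inside out, each call occurring in a joinability statement or a right-hand side is replaced by a new variable, and a suspension for that variable is added. A flat rule thus has the form $f(\bar l)\to r\Leftarrow\Gamma$, where $r$ is a data term and $\Gamma$ consists of suspensions and joinability statements.

A variable is *matched* if it occurs on the right of a matching statement, and *suspended* if it is the right side of a suspension. All other variables are *logic variables*. Write $x\gg y$ if some $\to$-statement has $x$ on its left and $y$ on its right.

**Definition 4.1 (Admissible goals).** A goal is *admissible* if the right sides of its $\to$-statements form a linear tuple and $\gg$ is acyclic. It is *solved* if it contains only suspensions.

Flattened initial goals are admissible. A statement *waits* in the following cases:

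- it is $y==t$, or $y\to t$ with $t$ not a variable, and $y$ is matched;
- it is $x==t$, where $x$ is a logic variable and $t$ contains a matched variable.

Matching and joinability statements that do not wait are *active*. An active statement *demands* a suspended variable $y$ in the following cases:

- it is $y==t$, or $y\to t$ with $t$ not a variable;
- $\mathcal C$ is regular and the statement is $x==t$, where $x$ is a logic variable and $y$ occurs in $t$.

Every unsolved admissible goal has an active statement. If there is no matched variable, nothing waits. Otherwise, following $\gg$ backwards leads to a matching statement whose left side is not a matched variable.

A *selection rule* chooses an active statement of each unsolved goal, and one of the variables it demands, if there are any. The choice may depend on the whole preceding derivation.

### 4.2 Transformation Rules for LNCEB

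The first four rules are deterministic. Each removes the selected statement and applies the indicated substitution to the rest of the goal. In these rules $x$ is a logic variable.

| Rule | Statement | Condition | Substitution |
|---|---|---|---|
| Identity | $x==x$ | none | none |
| Binding | $x==t$ | $t$ contains only logic variables, and not $x$ | $x/t$ |
| Output binding | $x\to t$ | $t$ is not a variable | $x/t$ |
| Input binding | $s\to y$ | $y$ is a variable | $y/s$ |

**If one of these four rules applies to the selected statement, no other rule may be used.** Otherwise there is a don't-know choice among the rules below. Variants of rules, and the variables $\bar z,\bar z'$, are always fresh.

Let $\sim$ be the least equivalence on constructors that relates the outermost symbols of the two sides of each axiom. If $\mathcal C$ is collapsing, let $\sim$ relate all constructors, including parameters.

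**Narrowing.** Suppose that the selected statement demands $y$, and let $\diamond\in\{\to,==\}$ be its relation symbol. For a flat rule $f(\bar l)\to r\Leftarrow\Gamma$, replace the suspension of $y$ as follows:
$$f(\bar s)\to y\ \leadsto\ \bar s\to\bar l,\ \Gamma,\ r\diamond y .$$

**Split.** For a constructor $d$ that is $\sim$-equivalent to the outermost symbol of each non-variable side:
$$s==t\ \leadsto\ s\to d(\bar z),\ t\to d(\bar z'),\ \bar z==\bar z' .$$

**Decomposition.**
$$c(\bar s)\to c(\bar t)\ \leadsto\ \bar s\to\bar t .$$

**Mutation.** For $l\to c(\bar r)\Leftarrow K$ in $\mathcal C_\to$:
$$s\to c(\bar t)\ \leadsto\ s\to l,\ K,\ \bar r\to\bar t .$$

**Collapse.** For $l\to w\Leftarrow K$ in $\mathcal C_\to$, with $w$ a variable:
$$s\to c(\bar t)\ \leadsto\ s\to l,\ K,\ w\to c(\bar z),\ \bar z\to\bar t .$$

If $\mathcal C$ is not collapsing, Narrowing is the only rule allowed for a statement that demands a variable.

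Suppose that a derivation leads from an initial goal $G$ to a solved goal. Its *computed answer* is the composition of its substitutions, restricted to the variables of $G$, with any parameters replaced by distinct new variables.

For strongly regular $\mathcal C$, Split is applied to a logic variable only when the occurs check fails, and parameters never appear. In contrast to [1], Mutation is directed by the pattern rather than by the term being matched.

**Example 4.2.** The multiset goal $x==t$ of the Introduction has a one-step search tree. In the goal of Theorem 3.1, the result $y$ of $two$ is suspended, so $y\to p$ triggers its evaluation. Input binding then gives a copy of the result to each consumer, and the copies are mutated independently. ∎

### 4.3 Solutions

A *valuation* $\rho$ maps variables to values. It satisfies $s\to t$ if $s\rho\sqsupseteq t\rho$. It satisfies $s==t$ if both instances are $\sqsupseteq$ a common total value.

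For suspensions we define $f(\bar u)\Downarrow_n v$ by induction on $n$. We always have $f(\bar u)\Downarrow_n\bot$. We have $f(\bar u)\Downarrow_{n+1}v$ if there are a flat rule $f(\bar l)\to r\Leftarrow\Gamma$ and a valuation $\rho$ such that:

- $\bar u\sqsupseteq\bar l\rho$ and $r\rho\sqsupseteq v$;
- $\rho$ satisfies $\Gamma$ with cost $n$;
- $\rho$ is total on the variables of the rule that are neither in $\bar l$ nor suspended.

Here $\rho$ satisfies a multiset of statements *with cost $n$* if it satisfies the matching and joinability statements, and each suspension $g(\bar s)\to y$ has $g(\bar s\rho)\Downarrow_{n_y}y\rho$, where $\sum n_y\le n$.

**Definition 4.3 (Solution).** A valuation *solves* an admissible goal with cost $n$ if it satisfies the goal with cost $n$ and is total on logic variables.

We often use the following *monotonicity*. Raising values with respect to $\sqsupseteq$ on the left of $\to$, or on either side of $==$, preserves satisfaction and cost.

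**Lemma 4.4 (Flattening).** Let $\rho$ assign total values to the variables of an initial goal $G$. Then $G\rho$ is derivable in BRC iff $\rho$ extends to a valuation solving the flat form of $G$.

*Proof.* Induction on $n$ shows that $f(\bar u)\Downarrow_n v$ implies $f(\bar u)\to v$ in BRC. This gives the implication from right to left.

For the converse, associate with each variable-free expression a set $D(e)$ of values. It is the downward closure under $\sqsupseteq$ of:

- $\{\bot\}$, if $e=\bot$;
- $\{c(\bar u): u_i\in D(e_i)\}$, if $e=c(\bar e)$;
- $\{v: f(\bar u)\Downarrow_n v\text{ for some }n\text{ and }u_i\in D(e_i)\}$, if $e=f(\bar e)$.

Suppose that flattening $e$ gives the term $s$ and the suspensions $\Delta$. By induction on $e$, we have $v\in D(e\rho)$ iff some extension of $\rho$ satisfies $\Delta$ and $s\rho\sqsupseteq v$.

Now use induction on variable-free BRC proofs. We claim that $e\to e'$ implies $D(e')\subseteq D(e)$, and that $e==e'$ implies that $D(e)\cap D(e')$ contains a total value. The only case that is not immediate is an instance $f(\bar l\rho)\to r\rho$ of a defining rule. Given $v\in D(r\rho)$, the induction hypothesis extends $\rho$ to satisfy the flat conditions and the flat right side. By monotonicity we can make the extra variables total. Hence $f(\bar l\rho)\Downarrow_n v$ for some $n$. ∎

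## 5 Soundness and Completeness of LNCEB

**Lemma 5.1 (Correctness lemma).** Let $G$ be admissible, and let $G\leadsto G'$ with substitution $\eta$.

(a) $G'$ is admissible, and logic variables remain logic variables.

(b) If $\rho$ solves $G'$, then $\eta\rho$ solves $G$, after the fresh variables of the step are reset to total values.

*Proof.* (a) New right sides consist of fresh variables and of the replaced right side, so they are linear and contain no old logic variable. After Binding or Output binding, the variables of $t$ have no $\gg$-predecessor and so lie on no cycle. For the other rules there is no cycle among fresh variables, and a $\gg$-path between old variables comes from a path in $G$.

(b) The four deterministic rules are immediate. Note that after Output binding the variables of $t$ are logic variables, so $t\rho$ is total. Split and Decomposition use the compatibility of $\sqsupseteq$ with constructors. Mutation and Collapse use Lemma 2.1(d). Narrowing uses the definition of $\Downarrow$. When $\diamond$ is $==$, it also uses Lemma 2.1(c), by which $r==y$ implies $r\to y$. ∎

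**Theorem 5.2 (Soundness of LNCEB).** For every program, each computed answer for an initial goal is a solution.

*Proof.* Solve the final goal by sending suspended variables to $\bot$ and logic variables to distinct unused parameters. Apply Lemma 5.1 backwards and then Lemma 4.4. Finally, turn the parameters into variables. ∎

For completeness, fix an initial goal $G_0$ and a solution $\sigma$. Let $\hat\sigma$ be $\sigma$ with the variables in its range replaced by their parameters. A *state* $(\theta,G)$ consists of the substitution accumulated by a derivation from $G_0$ and its current goal. For each variable $x$ of $G_0$, the term $x\theta$ contains only logic variables.

Call the state *$n$-good* if some $\rho$ solves $G$ with cost $n$ and satisfies $x\theta\rho=_{\mathcal C}x\hat\sigma$ for all variables $x$ of $G_0$.

**Lemma 5.3 (Progress lemma).** From an $n$-good state, under any selection rule, some finite derivation reaches either an $n$-good solved state or an $m$-good state with $m<n$.

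The proof is in Appendix B. It bounds no measure of proof size. Instead, it represents the steps between two uses of Narrowing as moves in a game, and Appendix A shows that every play of this game is finite.

We use the type system of [1]. There, the result type of a constructor determines its argument types, and a well-typed strongly regular axiom or defining rule is typed at the principal types of its outermost symbols.

**Theorem 5.4 (Strong completeness of LNCEB).** Let the program be arbitrary, and let $\sigma$ be a solution of an initial goal $G_0$. For every selection rule there is a derivation following it, with computed answer $\theta$, and a data substitution $\delta$ such that

$$x\theta\delta=_{\mathcal C}x\sigma\qquad\text{for all variables }x\text{ of }G_0 .$$

If the program is strongly regular and well-typed, and $G_0$ is well-typed, then $G_0\theta$ is well-typed for every computed answer $\theta$.

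*Proof.* By Lemma 4.4, the initial state is $n$-good for some $n$. Repeated use of Lemma 5.3 reaches a good solved state, with valuation $\rho$. Let $\delta$ agree with $\rho$ on the remaining logic variables. On a variable that replaces a parameter in the answer, let $\delta$ return that parameter. Turning all parameters in the range of $\delta$ back into variables gives the first claim.

For the second claim, we maintain an environment in which the two sides of every statement have a common type. Flattening gives each new variable the type of its call. The binding rules replace a variable by a term of its type. Decomposition preserves the invariant because result types determine argument types.

For Narrowing and Mutation, extend the environment by the appropriate type instance of the environment of the rule or axiom. Copies introduced by linearization receive the type of the original variable.

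In Split, some side has an outermost constructor $c\sim d$. Since the axioms are well-typed, the principal result types of $c$ and $d$ are variants, so $d(\bar z)$ and $d(\bar z')$ can be given the type of that side. Collapse does not occur. Thus $x\theta$ has the type of $x$ for each variable $x$ of $G_0$. ∎

The hypothesis in the typing claim comes from the logic itself: without strong regularity, BRC need not preserve types [1, Example 4.12].

## 6 Conclusions

Direct binding is compatible with lazy evaluation, sharing and arbitrary constructor axioms, provided that suspended results are not bound to patterns (Theorem 5.4). The calculus conjectured in [1] makes such bindings, and it is incomplete already for sets (Theorem 3.1).

Our counterexample depends on idempotence. We have not decided whether $\mathrm{LNC}_A$, supplied with a rule for occurs-check failures, is complete for linear axioms. LNCEB can still have infinite search trees and repeated answers, and our proof gives no useful bound on the length of derivations.

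## Appendix A. A Termination Lemma

The argument of this appendix is an induction on rank, in the manner of cut elimination and of finiteness proofs for interaction in games [2]. The additional difficulty is that variables can be assigned terms built elsewhere, subject only to the occurs check.

Fix $H\in\mathbb N$. An *item* is a *cell* or a *node*, and has a *rank* in $\{0,\dots,H\}$. A node also has a *level* in $\mathbb N$ and finitely many pointers to items of any rank, its *arguments*. An *equation* $a\doteq b$ holds two pointers to items of equal rank. A *position* is a finite acyclic graph of items with finitely many equations. Reachability always refers to argument pointers.

There are three moves.

- **Delete** an equation.
- **Bind.** Given $x\doteq a$, where the cell $x$ is neither $a$ nor reachable from $a$, remove the equation and redirect all pointers to $x$ to $a$.
- **Open** an equation between two nodes of rank $k$. Remove it and create finitely many *interface cells* of rank less than $k$. For each of its two sides $N$, create a finite *body* of new items and equations. The nodes of this body have smaller level than $N$. Its pointers lead to its own items, to interface cells, or to arguments of $N$. The graph must remain acyclic.

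**Lemma A.1.** Every play is finite.

*Proof.* Fix a play. The *limit* of a node is the node itself. The limit of a cell is the node to which its successive bindings eventually lead, if there is one. In the *limit graph*, each node points to the limits of its arguments. This graph is finitely branching. It is acyclic, because a cycle would be present at some finite stage.

For $0\le k\le H+1$ we define a tree $T_k$, whose vertices are called *blocks*. The initial position is the root.

- An opening of rank less than $k$ gives two blocks, namely its bodies. The parent of each is the block that created the corresponding node.
- An opening of rank at least $k$ gives one block, consisting of both bodies and the interface. Its parent is the block that created the equation.

We prove the following by downward induction on $k$.

> $(\ast_k)$ The limit graph has no infinite path of nodes of rank at least $k$, and $T_k$ has no infinite branch.

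For $k=H+1$, the first part is vacuous, and levels decrease along the branches of the tree. The case $k=0$ proves the lemma. Indeed, each equation is opened at most once, so $T_0$ is finitely branching and hence finite. There are then finitely many openings, and the other moves decrease the number of equations.

Assume $(\ast_{k+1})$. From now on, blocks are those of $T_{k+1}$. Every node, every equation, and every cell of rank at least $k$ belongs to a block.

Let $[e]$ be the union of the blocks in the subtree at $e$. Let $\partial e$ consist of the nodes of rank at least $k$ that are reached in the limit graph from a node opened by $e$, along a non-empty path whose inner nodes have rank greater than $k$. For the root, put $\partial e=\emptyset$. By $(\ast_{k+1})$ and König's lemma, $\partial e$ is finite.

*Locality.* We claim that if a pointer eventually leads to a node $M$ of rank at least $k$, and exactly one of $M$ and the holder of the pointer lies in $[e]$, then $M\in\partial e$.

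Call an item *private* if it has a limit, its rank is at least $k$, and its limit is outside $\partial e$. We show by induction on time that a pointer to a private item is held on the same side of $[e]$ as that item. This holds initially, since there is only one block.

In a Bind move, $x$ and $a$ have the same rank and limit. If they are private, both lie on the side of the equation, and so do all holders of pointers to $x$.

In an Open move, pointers to new private items stay within one block. Consider a pointer from a new block $f$ to a private argument $m$ of a node $N$ that $f$ opens. By induction, $N$ and $m$ lie on the same side. Also $f\ne e$, since otherwise the limit of $m$ would be in $\partial e$. Hence $f$ lies on the side of its parent.

If $N$ has rank at most $k$, that parent contains $N$, as required. Otherwise $N\notin\partial e$, again because $m$ is private. Then $N$ is private and lies on the side of the opened equation, which belongs to the parent of $f$. This proves locality.

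It follows that

$$\partial f\subseteq[e]\cup\partial e\qquad\text{for every proper descendant }f\text{ of }e. \tag{1}$$

To see this, note that a node opened by $f$ is in $[e]$, or else it has rank greater than $k$ and is in $\partial e$ by locality. Now follow the path defining a member of $\partial f$, using locality at nodes of $[e]$ and the definition of $\partial e$ at the others.

*Paths.* Suppose that there is an infinite path of nodes of rank at least $k$. Its nodes are distinct. Suppose that a tail of it lies in $[e]$, as is true for the root.

The children of $e$ open only nodes created by $e$ or limits of sides of its equations. These are finitely many, so the union of the sets $\partial f$ over all children $f$ is finite. Some later tail avoids this union and the items of $e$ itself. It starts in some $[f]$, and by locality it stays there. Iterating gives an infinite branch of $T_{k+1}$, a contradiction.

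*Branches.* Call $f$ a *successor* of $e$ if either $f$ is a child of $e$ of rank different from $k$, or $f$ is a body obtained by opening an equation of $e$ of rank $k$. An infinite branch of $T_k$ gives an infinite sequence of successors from the root: in each merged pair of bodies, choose the one that created the node or equation responsible for the next block.

Call a block *bad* if it starts an infinite sequence of successors. Call a node *bad* if it has rank $k$ and some body obtained by opening it is bad. A bad block $e$ is *critical* if $\partial e$ contains no bad node.

If $T_k$ has an infinite branch, the root is critical. By $(\ast_{k+1})$, we can then choose a critical block $e$ with no critical proper descendant.

Suppose that $[e]$ contains a bad node. By the result on paths, it contains a bad node $M$ from which no other bad node of $[e]$ is reachable through nodes of rank at least $k$. Let $f$ be a bad body obtained by opening $M$. It is a proper descendant of $e$. By (1) and the choice of $M$, the set $\partial f$ contains no bad node. So $f$ is critical, a contradiction.

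Thus $[e]\cup\partial e$ contains no bad node. But $e$ has a bad successor $f$. If $f$ has rank $k$, the node it opens is bad, and lies in $[e]\cup\partial e$ by locality. Otherwise $f$ is a child of $e$, and it is critical by (1). Both cases are impossible, which proves $(\ast_k)$. ∎

## Appendix B. Proof of the Progress Lemma

### B.1 Representing States by Positions

Each item will carry a value, and its rank will be the height of that value. The two sides of an equation will have the same value. We use three kinds of node:

- *Constructor nodes* $c(\bar a)$ have level 0. Their value is $c$ applied to the values of $\bar a$.
- *Blanks* have level 0, no arguments, and value $\bot$.
- *Step nodes* $\pi(a)$ are labelled by a step $\pi:u\Rightarrow v$, where $a$ has value $u$. Their value is $v$. Their level is one more than the depth at which $\pi$ acts.

A *link* along $\pi$ from a cell $w$ to a cell $z$ consists of the equation $z\doteq\pi(w)$ and, if the value of $w$ is total, the equation $w\doteq\pi^{-1}(z)$. The reverse step exists by Lemma 2.1(b). The nodes of a link are used only by its equations. Any other step node in use has a node as its argument.

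The links will form a forest on the cells. Each tree, called a *cluster*, has a root from which its links point away. If the value of the root is total, all links of the cluster can be read in both directions, and any member may be taken as root.

Suppose that $x\doteq a$ is an equation, that $x$ is the root of a cluster, and that no member of this cluster is $a$ or is reachable from $a$. To *assign* $a$ to $x$, first Bind $x$ to $a$. If $a$ is a cell, this attaches the cluster at $a$. If $a$ is a node, continue down the cluster, binding the target of each link to its step node and deleting the reverse equation. These moves pass the occurs check, since each such step node reaches only step nodes above $a$, the item $a$, and items below $a$.

Variables of the state will *name* distinct clusters or blanks. A cell *denotes* the name of its cluster, and a blank denotes its own name. The node $c(\bar a)$ denotes $c$ applied to the denotations of $\bar a$, and $\pi(a)$ denotes what $a$ denotes. An assignment therefore acts on denotations as the substitution of the denotation of $a$ for the name of the cluster. An item denoting the name of a cluster is a cell. A *pattern* is an item built from constructor nodes and roots of clusters.

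An equation $a\doteq b$ with total value $d(\bar v)$ may come with *spares*. These are new nodes $d(\bar z)$ and $d(\bar z')$ over new cells, the equations

$$a\doteq d(\bar z),\qquad b\doteq d(\bar z'),\qquad z_i\doteq z_i',$$

and, recursively, spares for each $z_i\doteq z_i'$. The recursion ends because heights decrease.

A position *represents* $(\theta,G)$ with cost $n$ if the following conditions hold.

1. Logic variables name clusters with total values, and matched variables name clusters. A suspended variable names a blank, or a cluster whose root has a value other than $\bot$.
2. Each $s==t$ has its own equation, of total value and with spares, between items denoting $s$ and $t$.
3. Each $s\to t$ has its own equation $a\doteq p$, where $a$ denotes $s$ and $p$ is a pattern denoting $t$.
4. For each suspension $f(\bar s)\to y$, there are items denoting $\bar s$ whose values $\bar u$ satisfy $f(\bar u)\Downarrow_{n_y}v$. Here $v$ is the value of the root or blank named by $y$, and $\sum n_y\le n$.
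5. For each variable $x$ of $G_0$, some item denotes $x\theta$ and has a value equal to $x\hat\sigma$ modulo $\mathcal C$.

Given such a position, let $\rho$ send each name to the value of its root or blank. Structural induction shows that

$$\text{if }a\text{ denotes }s,\text{ then }s\rho\Rightarrow^*\text{ the value of }a. \tag{2}$$

For patterns the two values are equal. Hence **a represented state is $n$-good**.

Conversely, **every $n$-good state has a representation**. Start with its valuation $\rho$, and process the matching statements in an order compatible with $\gg$. For $s\to t$, Lemma 2.1(a) gives $s\rho\Rightarrow^*v\ge t\rho$. Since $t$ is linear, we can raise the values of its variables so that $t\rho=v$. This leaves $s$ and the earlier statements unchanged, and it preserves all other statements by monotonicity.

After this, $s\rho\Rightarrow^*t\rho$ holds for every matching statement. The two sides of every joinability statement also reach a common total value by steps.

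Take a cell or blank for each variable, as required by condition 1, and build the terms from constructor nodes. Realize each sequence of steps by a stack of step nodes if it starts at a node, and by a chain of links if it starts at a cell. Adding the equations and spares gives a representation.

### B.2 Simulating the Transformation Rules

Take a representation of the given state, with valuation $\rho$. All values created below are subterms of values already present in this position, so ranks are bounded by some $H$. Consider the selected statement of an unsolved goal.

**Case 1: a deterministic rule applies.** For Identity, Delete the equation. For Input binding $s\to y$, assign the item denoting $s$ to the root named by $y$. The acyclicity of $\gg$ ensures that $y$ does not occur in $s$.

For Binding and Output binding, the item denoting $x$ is a cell in a total cluster. Take it as root and assign the other side to it. This is possible because $x$ does not occur in $t$. In Output binding the pattern has a total value, so its variables, which become logic variables, name total clusters.

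In each case the new state is represented with cost $n$.

**Case 2: the chosen demanded variable $y$ does not name a blank.** Then $y\rho\ne\bot$, so the suspension of $y$ is satisfied by means of a flat rule and a valuation of its variables. Apply Narrowing with that rule.

If $\diamond$ is $\to$, the union of the two valuations solves the new goal with smaller cost.

If $\diamond$ is $==$, then $y\rho\sqsupseteq u$ for some total $u$. Indeed, either $y$ is a side of a satisfied joinability statement, or $\mathcal C$ is regular and $y\rho$ is itself total by Lemma 2.1(c). The same lemma gives $u\sqsupseteq y\rho$. Change the value of $y$ to $u$. Then $r==y$ is satisfied, and the other statements remain satisfied by monotonicity.

In both cases we have reached an $m$-good state with $m<n$, and we stop.

In the remaining cases, the statement may demand a variable that names a blank. This cannot be a demand of the second kind, where the value is total. So by (2) there is a step with source $\bot$, and $\mathcal C$ is collapsing. The rules used below are therefore permitted.

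**Case 3: any other joinability statement.** Let $d$ be the outermost symbol of the value of its equation. By (2), $d$ is $\sim$-equivalent to the outermost symbol of each non-variable side. Apply Split with $d$. Delete the equation, and name the cells of its first layer of spares by the fresh variables. The spares represent the new statements.

**Case 4: any other matching statement.** It has the form $s\to c(\bar t)$, where $s$ is not a variable or else names a blank. Its equation is thus $a\doteq c(\bar p)$ with $a$ a node.

We Open an equation $a\doteq c(\bar q)$ as follows. The interface cells $\bar z$ carry the values of $\bar q$, so their ranks are smaller than that of the equation. The body of $c(\bar q)$ consists of the equations $z_i\doteq q_i$. The body of $a$ depends on its form.

(i) If $a=c(\bar a)$, it consists of the equations $a_i\doteq z_i$.

(ii) If $a=\pi(a')$ and $\pi$ acts inside argument $j$, let $\pi'$ be the induced step on that argument. The body has a new cell $w$, a link along $\pi'$ from $w$ to $z_j$, and the equation
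$$a'\doteq c(z_1,\dots,z_{j-1},w,z_{j+1},\dots).$$

(iii) If $a=\pi(a')$ and $\pi$ acts at the root, let $l\to r\Leftarrow K$ be its linearized axiom. The body has a cell for each variable of this rule, carrying its value in $\pi$, and patterns $l^\circ,r^\circ$ over those cells. Its equations are $a'\doteq l^\circ$, $r^\circ\doteq c(\bar z)$, and those of $K$ with their spares. Repeated and extra variables have total values, by the definition of a step.

These are legal moves. In (i) no nodes are created, and in (ii) and (iii) all new nodes have smaller level than $a$. A blank is never opened, since its value does not begin with $c$.

Begin by opening $a\doteq c(\bar p)$. After (ii), open the displayed equation. After (iii), if $r$ is not a variable, open $r^\circ\doteq c(\bar z)$, which falls under (i). The process ends because it descends a finite stack of step nodes.

Keep the equations $z_i\doteq p_i$ created by the first opening. At every later opening, each $q_i$ is the root of an unnamed cluster, and we assign the new $z_i$ to it. Thus the retained equations always have the form $b_i\doteq p_i$, with $b_i$ in the cluster of the latest interface cell $z_i$. There are three possible endings.

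- We reach (i) without passing through (iii). Then $s=c(\bar s)$. Assign $a_i$ to $z_i$. Now $b_i$ denotes $s_i$, and the position represents the result of Decomposition.
- We reach (iii) with $r=c(\bar r)$, followed by (i). Name the new cells of the rule by the variables of a fresh variant, and assign the item denoting $r_i$ to $z_i$. The position represents the result of Mutation.
- We reach (iii) with $r$ a variable. Name the cells of the rule in the same way, and name the clusters of the $z_i$ by fresh variables. The position represents the result of Collapse.

The assignments in the first two endings are legal because the assigned items reach only named clusters.

In Cases 1, 3 and 4, no move changes a value, and the root named by a suspended variable is never assigned. Conditions 4 and 5 are therefore preserved.

Each of these three cases performs one LNCEB step on the selected statement, makes at least one move, and yields a representation with cost $n$. By Lemma A.1 they cannot continue forever. Hence we reach a solved represented state or Case 2, which proves Lemma 5.3. ∎
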